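# THE NUMBER OF ROWS IN AN ANTI-BLOCKING PAIR OF (0,1)-MATRICES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The two matrices of an anti-blocking pair may differ greatly in size. In the pair arising from the assignment problem, one has $2s$ rows and the other has $s!$. We ask whether a pair of (0,1)-matrices can be more lopsided than this.

Let $A$ be a (0,1)-matrix with $m$ rows and distinct nonzero columns, and suppose that the essential rows of its anti-blocking matrix are (0,1)-vectors. It is shown that, for all sufficiently large $m$, these rows number at most

$$1+\sum_{j\ge 0}\binom{\lfloor m/2\rfloor}{j}\binom{\lceil m/2\rceil}{j}\,j!\,.$$

The bound is attained, and all extremal matrices are found. They are assignment matrices bordered by unit columns and a column of 1's. The number of extreme points is maximized in the same way. The result is also stable: each row that must be deleted from $A$ to leave a matrix of assignment type reduces the bound by a constant factor.

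The same sharp bound holds for the number of maximal independent sets of any graph with $m$ maximal cliques, provided $m$ is sufficiently large and no two vertices have the same closed neighborhood.

## 1. INTRODUCTION

In [8] Fulkerson associated with a nonnegative matrix $A$ having no zero columns the polytope

$$\mathcal B=\{x\in R^n_+ \mid Ax\le 1\} \tag{1.1}$$

and its anti-blocker

$$\overline{\mathcal B}=\{y\in R^n_+\mid y\cdot x\le 1\text{ for all }x\in\mathcal B\}=\{y\in R^n_+\mid By\le 1\}. \tag{1.2}$$

By Theorems 2.1 and 2.2 of [8], the essential rows of $B$ are the extreme points of $\mathcal B$ that are not projections of other extreme points. (A projection replaces some coordinates by zero.) We always take $B$ to consist of these rows. The pairs in which both $A$ and $B$ are (0,1)-matrices are the subject of Fulkerson's pluperfect graph theorem. Apart from inessential rows, they are the clique and independent set matrices of perfect graphs [6, 10].

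The first combinatorial example in [8] pairs the incidence matrix of the complete bipartite graph $K_{s,s}$ with the matrix of all $s!$ permutations. This suggests a question that does not seem to have been raised. *If $A$ and $B$ are an anti-blocking pair of (0,1)-matrices and $A$ has $m$ rows, how many rows can $B$ have?* Repeated columns must be excluded, since repeating each column of the identity matrix $d$ times gives $d^m$ rows. We therefore assume throughout that the columns of $A$ are distinct and nonzero.

Earlier extremal results concern the number $n$ of columns. The theorem of Moon and Moser [11] shows that $B$ has at most $3^{n/3}$ rows, and [16] treats their problem for graphs with distinct closed neighborhoods. If $A$ is totally unimodular, then $n=O(m^2)$ by a theorem of Heller [9] (see also [12]), and a bound $2^{O(m)}m^{m/2}$ for our problem follows easily. In general, however, $n$ can be as large as $2^{m-1}+m-1$; see Bollobás and Duchet [4] and Cambie and Wagner [5]. Counting columns is then of no help. The obvious bound is the number of partitions of an $m$-set, which is $m^{(1-o(1))m}$, roughly the square of what the permutations give.

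We determine the exact maximum for large $m$. Put

$$Z_m(z)=\sum_{j\ge0}\binom{\lfloor m/2\rfloor}{j}\binom{\lceil m/2\rceil}{j}\,j!\,z^{m-2j}. \tag{1.3}$$

For a (0,1) pair with $m$ sufficiently large, $B$ has at most $Z_m(1)+1$ rows and $\mathcal B$ has at most $Z_m(2)+1$ extreme points, and we find all cases of equality (Theorem 4.2). These bounds follow from a stability theorem (Theorem 4.1). Some restriction on $m$ is necessary, but the threshold our proof gives is enormous, and we do not determine the maximum for small $m$.

In Sec. 2 the problem is translated into one of counting partitions in a family of sets with the Helly property. The main new step is in Sec. 3. There we show that sets of three or more points, however numerous, can be fitted together in comparatively few ways (Theorem 3.1). In Sec. 4 this estimate is made exact by the stability method of extremal graph theory [14]. Sec. 5 gives the application to arbitrary graphs, and shows that the bound fails for fractional anti-blockers and for blocking pairs.

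## 2. CLOSED SETS AND MATCHINGS

Let $X$ be the set of $m$ rows of a (0,1)-matrix $A$. We call its elements *points* and regard each column as a subset of $X$. A *packing* is a set of pairwise disjoint columns, possibly empty. Let $f(A)$ be the number of packings and $r(A)$ the number of maximal packings. Call $A$ a *Helly matrix* if its columns are distinct and nonzero, and every family of pairwise intersecting columns has a common point.

The following is well known (see [13]).

**THEOREM 2.1.** *Let $A$ be a (0,1)-matrix with distinct nonzero columns whose anti-blocking matrix $B$ is a (0,1)-matrix. Then $A$ is a Helly matrix, $\mathcal B$ has $f(A)$ extreme points, and $B$ has $r(A)$ rows.*

*Proof.* Every extreme point of $\mathcal B$ is a row of $B$ or a projection of one, and hence is the incidence vector of a packing. Conversely, every such vector is extreme, because $\mathcal B$ lies in the unit cube. This gives the two counts.

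If the columns in $J$ meet pairwise, it follows that $\sum_{j\in J}x_j\le1$ on $\mathcal B$. If they had no common point, the vector equal to $1/(|J|-1)$ on $J$ and to zero elsewhere would lie in $\mathcal B$ and violate this inequality. ∎

Until the end of Sec. 4, $A$ is any Helly matrix. Call a subset of $X$ *closed* if it is $X$, a single point, or a nonempty intersection of columns. Nonempty intersections of closed sets are closed. Thus each nonempty $S\subseteq X$ lies in a smallest closed set $\operatorname{cl}S$. We use the Helly property only in its familiar three-set form (compare [3]):

(2.1) *Three closed sets that meet pairwise have a common point.*

This is clear if one of the three is a single point. Otherwise, apply the Helly property to all columns containing at least one of the three.

Let $\Gamma$ be the graph on $X$ whose edges are the closed pairs. By (2.1), $\Gamma$ has no triangles, and

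(2.2) *a closed set containing two neighbors of a point $v$ contains $v$.*

For (2.2), apply (2.1) to the set and the two edges at $v$.

Let $z\in\{1,2\}$. Give a partition with $j$ singleton blocks the *weight* $z^j$, and let $p(z)$ be the total weight of the partitions of $X$ into closed sets. A packing yields such a partition when its uncovered points are added as singletons. A partition with $j$ singletons arises from at most $2^j$ packings, and at most one of them is maximal. Hence

$$r(A)\le p(1),\qquad f(A)\le p(2). \tag{2.3}$$

For a graph $G$, let $Z(G)$ be the total weight of the partitions of its vertex set into edges and singletons. Then $Z_m=Z_m(z)$ equals $Z(K_{\lfloor m/2\rfloor,\lceil m/2\rceil})$. For $z=1$, the first part of the next theorem is known [15]. Put

$$\lambda=0.7\sqrt m .$$

**THEOREM 2.2.** *If $G$ is a triangle-free graph on $m$ vertices, then $Z(G)\le Z_m$. If $G$ is bipartite, equality holds only for $K_{\lfloor m/2\rfloor,\lceil m/2\rceil}$. Moreover, for integers $0\le k\le m/50$ and $0\le u\le m-k$,*

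$$Z_{m-k-u}\le \lambda^{-k}\,(3/\sqrt m)^{u}\,Z_m. \tag{2.4}$$

*Proof.* We have $Z_0=1$ and $Z_1=z$. Expanding at a vertex of a largest side gives

$$Z_m=zZ_{m-1}+\lfloor m/2\rfloor Z_{m-2}\qquad(m\ge2). \tag{2.5}$$

A triangle-free graph has minimum degree $d\le\lfloor m/2\rfloor$. Expanding at a vertex of degree $d$ and using induction, we get

$$Z(G)\le zZ_{m-1}+dZ_{m-2}\le Z_m.$$

Equality forces $d=\lfloor m/2\rfloor$, and the only bipartite graph with this minimum degree is the one stated.

Let $R_j=Z_j/Z_{j-1}$ and $I_s=[\sqrt s,\sqrt s+z]$. The map $R\mapsto z+s/R$ sends $I_s$ into $I_s\cap I_{s+1}$, since

$$z+\frac{s}{\sqrt s+z}=\sqrt s+\frac{z^2}{\sqrt s+z}\ge\sqrt s+\frac1{\sqrt s+1}\ge\sqrt{s+1}.$$

By (2.5), this map takes $R_{2s-1}$ to $R_{2s}$ and $R_{2s}$ to $R_{2s+1}$. As $R_1\in I_1$, we get $R_j\ge\sqrt{j/2}$ for all $j\ge1$.

Put $m'=m-k\ge0.98m$. Then $Z_m\ge\lambda^kZ_{m'}$. Also $m'(m'-1)\cdots(m'-u+1)\ge(m'/e)^u$, so that

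$$Z_{m'}/Z_{m'-u}\ge \big(m'/(2e)\big)^{u/2}\ge(m/9)^{u/2}.$$

This proves (2.4). ∎

## 3. PARTITIONS INTO LARGE CLOSED SETS

Call a closed set *large* if it has at least three points. A set of $u$ points can be distributed among $t$ blocks in $t^u$ ways. We show in this section that, up to a constant factor per point, only the square root of this number survives when the blocks must be large closed sets.

**THEOREM 3.1.** *Let $A$ be a Helly matrix, let $U\subseteq X$ have $u$ points, and let $t\ge1$. The number of partitions of $U$ into $t$ large closed sets is at most*

$$17^u\,t^{(u-t)/2}. \tag{3.1}$$

*Proof.* We begin with an economical description of a single block.

**LEMMA.** *Every large closed set $F$ has a nonempty subset $S$ such that, with $K=\operatorname{cl}S$ and $L=F\setminus K$,*

1. $|K|\ge2|S|-1$;
2. $K\cup\{x\}$ *is closed for every* $x\in L$;
3. $|L|\ne1$.

If $|F|=3$, some pair in $F$ is not closed, because $\Gamma$ has no triangles. That pair has closure $F$ and serves as $S$.

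Next suppose that some pair in $F$ has at least four points in its closure. Choose a maximal nonempty $S\subseteq F$ with $|\operatorname{cl}S|\ge2|S|$. For $x\in L$, maximality gives

$$|\operatorname{cl}(S\cup\{x\})|\le2|S|+1\le|K|+1,$$

so $K\cup\{x\}$ is closed. If $|L|\ne1$, we are done. If $L=\{x\}$, then $S\cup\{x\}$ has closure $F$ and satisfies all three conditions.

Finally, suppose that $|F|\ge4$ and that every pair in $F$ has at most three points in its closure. Some triple in $F$ is not closed, for otherwise intersecting triples would show every pair in $F$ to be closed. Let $\{x,y,v\}$ be any such triple. By (2.1), the closures of its three pairs have a common point $\mu$. This point is outside the triple, since otherwise the triple would be the closure of one of its pairs. The three closures are therefore

$$\{x,y,\mu\},\qquad\{x,v,\mu\},\qquad\{y,v,\mu\}.$$

In particular, a triple in $F$ that is not closed contains no closed pair. Intersecting these closures shows that $\{x,\mu\}$ and $\{y,\mu\}$ are closed. For each $q\in F\setminus\{x,y,\mu\}$, the triples $\{x,\mu,q\}$ and $\{y,\mu,q\}$ contain closed pairs and hence are closed. So is their intersection $\{\mu,q\}$. We may thus take $S=\{\mu\}$, and the lemma is established.

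Fix such a set $S$ for every large closed set. We count ordered partitions $(F_1,\dots,F_t)$ of $U$, writing $S_i,K_i,L_i$ for the sets belonging to $F_i$.

First choose the disjoint sets $S^*=\bigcup S_i$ and $L^*=\bigcup L_i$, in at most $3^u$ ways. Put $\ell=|L^*|$. By condition 1, and since each $K_i$ is nonempty,

$$2|S^*|+\ell\le u+t,\qquad \ell+t\le u. \tag{3.2}$$

Next distribute $S^*$ among the blocks, in at most $t^{|S^*|}$ ways. This determines $K_1,\dots,K_t$. Then choose the sizes $\ell_i=|L_i|$, in at most $2^{\ell+t}\le2^u$ ways.

It remains to distribute $L^*$, if it is nonempty. Define a graph $G_i$ on $L^*$ by joining $x$ and $y$ when $\operatorname{cl}\{x,y\}$ meets $K_i$ and meets no other $K_j$. These graphs depend only on the choices already made, and no two share an edge. Thus, if $G_i$ has $g_i$ edges, then $\sum2g_i\le\ell^2$.

The set $L_i$ must be a clique of $G_i$. Indeed, for distinct $x,y\in L_i$, the closed sets

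$$K_i\cup\{x\},\qquad K_i\cup\{y\},\qquad \operatorname{cl}\{x,y\}$$

meet pairwise, and a point common to all three lies in $K_i$. Also $\operatorname{cl}\{x,y\}\subseteq F_i$, so this closure misses every other $K_j$.

A graph with $g$ edges has at most $(2g)^{h/2}/h!$ cliques of size $h\ge2$. To verify this standard fact, note that each ordering of a clique gives a closed walk of length $h$. The number of these walks is the sum of the $h$-th powers of the adjacency eigenvalues, whose squares sum to $2g$.

In the following products, $i$ ranges over the indices with $\ell_i>0$; by condition 3, these have $\ell_i\ge2$. The inequality of arithmetic and geometric means, with weights $\ell_i/\ell$, gives

$$\prod_i\Big(\frac{2g_i}{\ell\,\ell_i}\Big)^{\ell_i/\ell}\le1,\qquad \prod_i\Big(\frac{\ell}{\ell_i}\Big)^{\ell_i/\ell}\le t.$$

The number of ways to distribute $L^*$ is therefore at most

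$$\prod_i\frac{(2g_i)^{\ell_i/2}}{\ell_i!}\le\prod_i(\ell\,\ell_i)^{\ell_i/2}\Big(\frac e{\ell_i}\Big)^{\ell_i}\le e^{\ell}\,t^{\ell/2}.$$

By (3.2), there are at most $6^ue^{u-t}t^{(u+t)/2}$ ordered partitions. Dividing by $t!\ge(t/e)^t$ and using $6e<17$, we obtain (3.1). ∎

**THEOREM 3.2.** *Let $P$ range over all families of disjoint large closed sets of a Helly matrix with $m\ge2$ rows, and let $u(P)$ be the number of points covered by $P$. Then*

$$\sum_P(4/\sqrt m)^{u(P)}\le e^{O(m/\log m)}, \tag{3.3}$$

*with an absolute implied constant.*

*Proof.* By Theorem 3.1 and the inequality $\binom mu\le m^u/u!$, the sum is at most

$$1+\sum_{t=1}^m t^{-t/2}\sum_{u\ge0}\frac{(68\sqrt{mt})^u}{u!}=1+\sum_{t=1}^m\exp\Big(68\sqrt{mt}-\frac t2\log t\Big).$$

For $t<\sqrt m$, the exponent is at most $68m^{3/4}$. For $t\ge\sqrt m$, it is at most $68\sqrt{mt}-\frac t4\log m\le68^2m/\log m$. ∎

## 4. THE EXTREMAL PAIRS

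Theorems 2.2 and 3.2 already give $p(z)\le e^{O(m/\log m)}Z_m$. To remove the error factor, we show that every row departing from the assignment pattern has a definite cost.

**THEOREM 4.1.** *There are absolute constants $0<c<1$ and $m_0$ with the following property. If $A$ is a Helly matrix with $m\ge m_0$ rows, then $X$ can be divided into sets $D,Y_1,Y_2$, possibly empty, such that*

(i) *every closed set, and in particular every column, either contains $Y_1\cup Y_2$ or has at most one point in each of $Y_1$ and $Y_2$;*

(ii) *if $D\ne\emptyset$, then $p(z)\le c^{|D|}Z_m(z)$ for $z=1,2$.*

Thus, if $r(A)>c^kZ_m(1)$ for some $k\ge1$, we can delete fewer than $k$ rows so that each column becomes a zero column, a unit column, a column of 1's, or an edge of one fixed bipartite graph.

*Proof.* Let $\delta=10^{-40}$, and take $m$ sufficiently large throughout. Starting from $\Gamma$, repeatedly remove a vertex whose degree is less than $0.45$ times the current number of vertices. Stop when there is no such vertex or when $\lfloor\delta m\rfloor$ vertices have been removed. Let $W$ be the removed set, $w=|W|$, and $Y=X\setminus W$. Each point of $W$ has at most $0.45m$ neighbors in $Y$. Since $\lambda^2=0.49m$, we have

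$$\frac z\lambda+\frac{0.45m}{\lambda^2}+\frac m{\lambda^3}\le0.92,\qquad \frac{\sqrt w}\lambda\le0.01. \tag{4.1}$$

*Case 1: $w=\lfloor\delta m\rfloor$.* Let $U\subseteq X$ have $u$ points. In a matching of $\Gamma-U$, each point of $W\setminus U$ is unmatched, matched into $Y$, or matched within $W$. A given set of $j$ points of the last kind can be paired in at most $w^{j/2}$ ways.

Once these choices are made, they occupy some $k\le2w$ points. By Theorem 2.2, the remaining points contribute at most $Z_{m-k-u}$. Apply (2.4), charging $\lambda^{-1}$ to each occupied point. This gives

$$Z(\Gamma-U)\le\Big(\frac z\lambda+\frac{0.45m}{\lambda^2}+\frac{\sqrt w}\lambda\Big)^{|W\setminus U|}\Big(\frac3{\sqrt m}\Big)^uZ_m\le0.93^w\Big(\frac4{\sqrt m}\Big)^uZ_m,$$

where we used $|W\setminus U|\ge w-u$.

A partition into closed sets consists of large blocks covering some set $U$, together with a partition of $\Gamma-U$ into edges and singletons. Hence Theorem 3.2 yields

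$$p(z)\le0.93^we^{O(m/\log m)}Z_m\le c^mZ_m,\qquad\text{where } c=0.93^{\delta/2}.$$

We take $D=X$ and $Y_1=Y_2=\emptyset$.

*Case 2: $w<\lfloor\delta m\rfloor$.* Now $\Gamma[Y]$ has minimum degree at least $0.45|Y|$. The theorem of Andrásfai, Erdős and Sós [1] states that a triangle-free graph on $N$ vertices with minimum degree greater than $2N/5$ is bipartite. Let $Y_1,Y_2$ be the sides of $\Gamma[Y]$. Each has at most $0.55|Y|$ points.

Suppose that a closed set $F$ contains two points of one side, say $Y_1$. They have at least $0.35|Y|$ common neighbors in $Y_2$, and these lie in $F$ by (2.2). Every point of $Y_1$ is adjacent to at least $0.25|Y|\ge2$ of them. Hence $Y_1\subseteq F$, and then $Y_2\subseteq F$, again by (2.2).

This proves (i) with $D=W$. Since $0.95<c$, it remains to show that

$$p(z)\le0.95^wZ_m\qquad\text{if }w\ge1. \tag{4.2}$$

There are at most $(w+1)^w$ partitions in which one block contains $Y$, and each has weight at most $2^w$. By (2.4), $Z_m\ge(m/9)^{m/2}$. Their total weight is therefore at most

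$$(4w)^w\le0.01^w(m/9)^w\le0.01^wZ_m. \tag{4.3}$$

In every other partition, each block has at most one point in each of $Y_1,Y_2$. We need two facts about closed sets $T\cup\{a,b\}$ with $\emptyset\ne T\subseteq W$, $a\in Y_1$ and $b\in Y_2$.

(a) *For a given $T$, there are at most $m$ such sets in which $ab$ is an edge of $\Gamma$.* Fix $x\in T$. By (2.1), the sets $\{a,b\}$, $\operatorname{cl}\{x,a\}$ and $\operatorname{cl}\{x,b\}$ have a common point. Both closures lie in $T\cup\{a,b\}$. It follows that $\{a,b\}=Y\cap\operatorname{cl}\{x,y\}$ for $y=a$ or $y=b$, and there are at most $m$ choices of $y$.

(b) *If $ab$ is not an edge of $\Gamma$, then $\operatorname{cl}\{a,b\}$ meets $T$.* This holds because the closure lies in $T\cup\{a,b\}$ and is larger than $\{a,b\}$.

Each of these partitions divides $W$ into three sets:

- $W_1$ consists of the points that are the only point of $W$ in their block;
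- $W_2$ is the union of the two-point blocks contained in $W$;
- $W_3$ is the rest of $W$.

A block meeting $W_3$ is large and has at least two points in $W_3$. Fix $W_1,W_2,W_3$, put $u=|W_3|$, and call $W_3$ *small* if $u<4\delta^{-2}$.

We modify the partitions having these three sets. Whenever $T\cup\{a,b\}$ is a block with $ab$ not an edge and $T\subseteq W_1$, cut it into the parts $T$ and $\{a,b\}$. If $W_3$ is small, do the same when $T\subseteq W_3$. Cutting does not decrease the weight. It is also one-to-one: the pairs cut off are exactly the two-point parts in $Y$ that are not edges, and (b) identifies the part from which each came.

After cutting, the parts contained in $Y$ are singletons and edges of the *complete* bipartite graph on $Y_1,Y_2$. Suppose the parts meeting $W$ have been chosen and cover $k\le3w$ points. By Theorem 2.2, the possibilities for the other parts have total weight at most $Z_{m-k}\le\lambda^{-k}Z_m$. The partitions with the given $W_1,W_2,W_3$ therefore have total weight at most

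$$\sigma_1\sigma_2\sigma_3Z_m.$$

Here $\sigma_i$ is the sum of $z^j\lambda^{-h}$ over all possible systems of parts meeting $W_i$, where $j$ is the number of singletons in the system and $h$ is the number of points it covers. We claim that

$$\sigma_1\le0.92^{|W_1|},\qquad\sigma_2\le0.01^{|W_2|},\qquad\sigma_3\le0.01^{u}. \tag{4.4}$$

The part containing a given point of $W_1$ is a singleton, one of at most $0.45m$ edges, or, by (a), one of at most $m$ triples. The set $W_2$ can be paired in at most $w^{|W_2|/2}$ ways. Thus (4.1) gives the first two inequalities.

The third is trivial if $u=0$. Suppose that $W_3$ is small and nonempty. It has at most $u^u$ partitions into sets $T$ with $|T|\ge2$. Each $T$ is completed to a part by adding nothing, one point of $Y$, or one of the at most $m$ edges in (a). Its contribution is at most

$$\lambda^{-2}\Big(1+\frac m\lambda+\frac m{\lambda^2}\Big)=O(m^{-1/2}).$$

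Since $u$ is bounded by an absolute constant, $\sigma_3\le0.01^u$ for large $m$.

If $W_3$ is not small, the parts meeting it have not been cut. They are $t\le u/2$ large closed sets, which partition $W_3$ together with some $v\le2t$ points of $Y$. By Theorem 3.1, the contribution to $\sigma_3$ for a given $t$ is at most

$$\begin{aligned}
\sum_{v\le2t}\binom mv17^{u+v}t^{(u+v-t)/2}\lambda^{-u-v}
&\le25^u\Big(\frac tm\Big)^{u/2}t^{-t/2}\sum_{v\le2t}\frac{(25t)^v}{v!}\Big(\frac mt\Big)^{v/2}\\
&\le(25e^{13})^u\Big(\frac tm\Big)^{u/2-t}t^{-t/2}.
\end{aligned}$$

The last two factors are each at most $1$. If $t\le u/4$, the first of them is at most $\delta^{u/4}$, because $t/m\le\delta$. If $t>u/4\ge\delta^{-2}$, the second is at most $\delta^t\le\delta^{u/4}$. Summing over the fewer than $2^u$ values of $t$ gives

$$\sigma_3\le(50e^{13}\delta^{1/4})^u\le0.01^u.$$

This proves (4.4).

Summing over all choices of $W_1,W_2,W_3$ now gives total weight at most $0.94^wZ_m$. Adding (4.3) yields (4.2), and the proof of Theorem 4.1 is complete. ∎

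By a *bordered assignment matrix* we mean a matrix whose rows are divided into two sides, of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and whose columns are the following:

- all pairs having one point on each side;
- the set $X$;
- all singletons of one side, and any selection of singletons of the other.

Without the column $X$, such a matrix is totally unimodular. Adding $X$ replaces $\mathcal B$ by a pyramid over it whose apex is a unit vector. Thus every bordered assignment matrix has a (0,1) anti-blocking matrix.

**THEOREM 4.2.** *If $A$ is a Helly matrix with $m\ge m_0$ rows, then*

$$r(A)\le Z_m(1)+1,\qquad f(A)\le Z_m(2)+1. \tag{4.5}$$

*Equality holds in the first inequality exactly for bordered assignment matrices. It holds in the second exactly for those containing all $m$ unit columns.*

*Consequently, among anti-blocking pairs $A,B$ of (0,1)-matrices in which $A$ has $m\ge m_0$ rows and distinct nonzero columns, the largest number of essential rows of $B$ is $Z_m(1)+1$, and the largest number of extreme points of $\mathcal B$ is $Z_m(2)+1$.*

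*Proof.* Apply Theorem 4.1. If $D\ne\emptyset$, then $p(z)<Z_m(z)$. If $D=\emptyset$, then $\Gamma$ is bipartite, and the closed sets are the singletons, the edges of $\Gamma$, and $X$. In that case

$$p(z)=Z(\Gamma)+1\le Z_m(z)+1,$$

with equality only for $\Gamma=K_{\lfloor m/2\rfloor,\lceil m/2\rceil}$. Together with (2.3), this proves (4.5). It also shows that equality in either bound requires exactly this family of closed sets.

For this family, $f(A)=p(2)$ if and only if every closed set is a column.

If $r(A)=p(1)$, every partition into closed sets comes from a maximal packing. Hence $X$ and all edges of $\Gamma$ are columns. The partition into singletons comes from a maximal packing of unit columns. This packing meets every edge of $\Gamma$, so it contains all singletons of one side. Thus $A$ is a bordered assignment matrix.

Conversely, in a bordered assignment matrix each matching of the complete bipartite graph, together with all unit columns disjoint from it, is a maximal packing. There are $Z_m(1)$ of these, and $\{X\}$ is one more. The last assertion follows from Theorem 2.1. ∎

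## 5. COMBINATORIAL EXAMPLES

We close with two interpretations of Theorem 4.2 and three examples that mark its limits.

**Example 1. (Permutations).** For $m=2s$,

$$s!\le Z_{2s}(1)=s!\sum_j\binom sj\frac1{j!}\le s!\sum_j\frac{s^j}{(j!)^2}\le s!\,e^{2\sqrt s}.$$

Thus, for large $s$, no (0,1) pair in which $A$ has $2s$ rows and distinct columns exceeds the permutation example of [8] by a factor of more than $e^{2\sqrt s}+1$. The whole gain comes from admitting partial permutations and one further row.

Other matrices can do better when $m$ is small. The matrix whose columns are all intervals in a line of $m$ points is totally unimodular and has $r(A)=2^{m-1}$. For $m=5$ this is $16$, whereas $Z_5(1)+1=14$.

**Example 2. (Arbitrary graphs).** Let $G$ have $m\ge m_0$ maximal cliques, and suppose that no two of its vertices have the same closed neighborhood. The incidence matrix of its maximal cliques is a Helly matrix, and the packings are the independent sets of $G$.

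Hence $G$ has at most $Z_m(1)+1$ maximal independent sets and at most $Z_m(2)+1$ independent sets, whether or not it is perfect. To attain both bounds, attach a pendant edge to each vertex of $K_{\lfloor m/2\rfloor,\lceil m/2\rceil}$, form the line graph, and add a vertex adjacent to all others. Every extremal graph is perfect, since its clique matrix has a (0,1) anti-blocker.

**Example 3. (Fractional matchings).** Let $A$ be the vertex-edge incidence matrix of $K_m$, with $m\ge3$ odd. The entries of $B$ are $0$, $\frac12$ and $1$ [2]. Weight $\frac12$ on the edges of a Hamiltonian circuit gives an extreme point with $Ax=1$, and hence an essential row of $B$. There are $(m-1)!/2=m^{(1-o(1))m}$ such rows. The bound on the rows of $B$ therefore fails as soon as entries $\frac12$ are allowed.

**Example 4. (Imperfect graphs).** The Helly property controls only the integer extreme points. Let $k$ be even. Take points $0,1,\dots,k$, together with five further points for each $i\in\{1,\dots,k\}$, so that $m=6k+1$. As columns take

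- all sets $\{0\}\cup S$ with $S\subseteq\{1,\dots,k\}$;
- for each $i$, the five edges of a pentagon on its five points, with $i$ added to one of these edges.

A pairwise intersecting family containing columns of both kinds includes just one pentagon column, and all its members contain the corresponding point $i$. Pairwise intersecting columns of a single kind also have a common point. Thus $A$ is a Helly matrix.

Let $N$ be a nonsingular $k$ by $k$ (0,1)-matrix with all row sums $k/2$. Give weight $1/k$ to $\{0\}\cup S$ for each column $S$ of $N$, and weight $\frac12$ to every pentagon column. The resulting vector satisfies $Ax=1$, and the columns in its support are linearly independent. It is therefore an essential row of $B$.

A subspace of dimension $d$ contains at most $2^d$ (0,1)-vectors. Hence the first $k/2$ rows of $N$ can be chosen successively, each in at least $\binom k{k/2}-2^{k/2}$ ways. They can always be completed, since the (0,1)-vectors of sum $k/2$ span $R^k$. At most $k!$ matrices $N$ give the same extreme point. It follows that $B$ has at least $2^{(1/72-o(1))m^2}$ rows, although only $m^{(1/2+o(1))m}$ of them can be integral.

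**Example 5. (Blocking pairs).** The corresponding bound is false for the blocking pairs of [7]. Let $A$ be the incidence matrix of $K_{a,b}$, where $a=\lfloor m/\log m\rfloor$ and $b=m-a$. By total unimodularity, its blocking matrix is the (0,1)-matrix of minimal edge covers. Each map of the larger side onto the smaller gives such a cover. The blocking matrix therefore has at least $a^{b-a}=m^{(1-o(1))m}$ rows.
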